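# A short convergence proof for the regularized hybrid gradient-projection method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Huang proposed an implicit and an explicit scheme for minimizing a convex function with $L$-Lipschitz gradient over a closed convex subset of a Hilbert space. We give one short proof that both schemes converge strongly. The iteration mappings are eventually contractions, and every ball about the expected limit is eventually invariant under them. We assume that a minimizer exists, that the gradient step lies in $(0,2/L)$, and that the operator selecting the minimizer is Lipschitzian and strongly monotone. The descent parameter $s$ tends to zero, the regularization parameter is $o(s)$, and for the explicit scheme the descent parameters have a divergent sum. The continuity and bounded-variation conditions of the original theorems are not needed.

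**MSC:** 47H09; 47J25; 65J15

**Keywords:** gradient projection; hybrid steepest descent; invariant ball; averaged mapping; variational inequality

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $A$ with domain and range in $H$ is called

- *$k$-Lipschitzian* if $\|Ax-Ay\|\le k\|x-y\|$ for all $x,y$, *nonexpansive* if this holds with $k=1$, and a *contraction* if it holds with some $k<1$;
- *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;
- *$\alpha$-averaged*, where $0<\alpha<1$, if $A=(1-\alpha)I+\alpha N$ with $N$ nonexpansive.

We are concerned with the problem
$$\min_{x\in C}f(x),\tag{1.1}$$
under the following standing assumptions.

- **(A1)** $f:H\to\mathbb R$ is convex and differentiable, $\nabla f$ is $L$-Lipschitzian with $L>0$, and the set $S$ of solutions of (1.1) is nonempty.
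- **(A2)** $F:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, with $k,\eta>0$.
- **(A3)** $0<\gamma<2/L$ and $\mu>0$.

The case in which the hypotheses on $f$ and $F$ hold only on $C$ is treated in Remark 3.4. The operator $F$ selects one minimizer, namely the solution $x^*\in S$ of
$$\langle Fx^*,x^*-z\rangle\le0,\qquad\forall z\in S.\tag{1.2}$$

For $\lambda\ge0$, put $f_\lambda=f+\frac\lambda2\|\cdot\|^2$ and define mappings on $C$ by
$$G_\lambda=P_C(I-\gamma\nabla f_\lambda),\qquad T_\lambda=I-\frac{I-G_\lambda}{\theta_\lambda},\qquad\text{where }\theta_\lambda=\frac{2+\gamma(L+\lambda)}4 .$$
Thus $G_\lambda=(1-\theta_\lambda)I+\theta_\lambda T_\lambda$, as in Xu's averaged-mapping approach to gradient projection [1]. Inserting $T_\lambda$ into Yamada's hybrid steepest descent method [2], Tian and Huang [3] arrived at the mappings
$$Q_{s,\lambda}=P_C(I-s\mu F)T_\lambda:C\to C.$$
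Their main results are as follows.

**Theorem 1.1** ([3, Theorem 3.2]) *Let $\mu<2\eta/k^2$. For $s\in(0,1)$, let $\lambda_s$ be continuous in $s$, with $\lambda_s=o(s)$ and $T_{\lambda_s}$ nonexpansive. Then the fixed point $x_s$ of $Q_{s,\lambda_s}$ tends in norm to $x^*$ as $s\to0$.*

**Theorem 1.2** ([3, Theorem 3.3]) *Let $\mu<2\eta/k^2$, and let $s_n\in(0,1)$ satisfy $s_n\to0$ and $\sum s_n=\infty$. Suppose that $\lambda_n=o(s_n)$ and*
$$\sum|s_{n+1}-s_n|<\infty,\qquad\sum|\lambda_{n+1}-\lambda_n|<\infty.\tag{1.3}$$
*Then, for any $x_0\in C$, the iterates $x_{n+1}=Q_{s_n,\lambda_n}x_n$ tend in norm to $x^*$.*

In [3] the two theorems are proved separately. For the second, one bounds the orbit, proves that $x_{n+1}-x_n\to0$, estimates a limit superior, and applies a lemma on recursive inequalities.

The shortest alternative that we can assemble from the literature starts from the composition constant of Ogura and Yamada [4] (see also [5, Proposition 2.4]), which implies that $T_0$ is itself averaged. For averaged mappings, and more generally for strongly quasi-nonexpansive ones, iterations of Halpern and hybrid steepest descent type are known to converge without conditions like (1.3) [6–9]. Errors of size $o(s_n)$ can also be absorbed [10]. Arguments of this kind still bound the orbit and then analyze a recursion along it. They typically rely on an additional lemma on sequences, such as that of Maingé [11]; a recent example is [12, Lemma 3.1].

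In this paper we estimate the mappings on a fixed ball instead. We show that $Q_{s,\lambda}$ maps each ball about $x^*$ in $C$ into itself once $s$ and $\lambda/s$ are small (Proposition 3.1). The implicit result then follows from Banach's principle, and the explicit result follows by comparison with an orbit started at $x^*$. There is no boundedness step, no estimate of $x_{n+1}-x_n$, no case distinction and no lemma on real sequences. The proof also dispenses with (1.3), the continuity of $\lambda_s$ and the upper bound on $\mu$.

The individual ingredients are classical. Lemma 2.1(a) is the estimate of [4] in the case at hand. The identification of a weak limit goes back to Browder [13] and Opial [14]. Comparison with an auxiliary orbit is used, for example, by Suzuki [15] and by Aoyama and Kimura [16]. Our contribution is the reduction of both theorems to the invariance of balls, which we have not found in earlier work.

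## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and abbreviate $T=T_0$. For a nonempty closed convex set $K$, the projection $P_K$ is nonexpansive, and $P_Kx$ is the only point of $K$ satisfying
$$\langle x-P_Kx,\,P_Kx-z\rangle\ge0,\qquad\forall z\in K.\tag{2.1}$$
By (2.1) and the first-order optimality condition for (1.1), $S$ is the fixed point set of $G_0$, and hence of $T$.

For $0<\nu\le\eta/k^2$, expanding the square gives
$$\|(I-\nu F)x-(I-\nu F)y\|^2\le(1-2\nu\eta+\nu^2k^2)\|x-y\|^2\le e^{-\nu\eta}\|x-y\|^2.\tag{2.2}$$
Since $S$ is closed and convex, $P_S(I-\nu F)$ has exactly one fixed point for such $\nu$. By (2.1), for every $\nu>0$ the fixed points of $P_S(I-\nu F)$ are precisely the solutions of (1.2). So (1.2) has a unique solution $x^*$, characterized by $x^*=P_S(I-\mu F)x^*$.

Besides basic Hilbert space facts and Banach's principle, we use only the Baillon–Haddad theorem ([17]; see [18] for the version on open sets). It states that if $h$ is convex and differentiable on an open convex subset of a Hilbert space, and $\nabla h$ is $\ell$-Lipschitzian there, then on that set
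$$\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\ell^{-1}\|\nabla h(x)-\nabla h(y)\|^2.\tag{2.3}$$

**Lemma 2.1** *Let $\lambda\ge0$, $t=\gamma(L+\lambda)$ and $x,y\in C$. Then*

(a) $\displaystyle\|T_\lambda x-T_\lambda y\|^2\le\|x-y\|^2-\frac{t(2-t)}8\|(x-T_\lambda x)-(y-T_\lambda y)\|^2$;

(b) $\|T_\lambda x-Tx\|\le2\gamma\lambda\big(\|x\|+\|x-Tx\|\big)$.

*In particular, $T_\lambda$ is nonexpansive when $t\le2$.*

*Proof* (a) Put
$$u=x-y,\qquad r=u-(G_\lambda x-G_\lambda y),\qquad g=\gamma\big(\nabla f_\lambda(x)-\nabla f_\lambda(y)\big).$$
Adding the inequalities (2.1) for the two projections $G_\lambda x$ and $G_\lambda y$ gives $\langle r-g,u-r\rangle\ge0$. By (2.3), $\langle g,u\rangle\ge\|g\|^2/t$. Hence
$$\langle r,u\rangle\ge\|r\|^2+\frac{\|g\|^2}t-\langle g,r\rangle\ge\Big(1-\frac t4\Big)\|r\|^2 .$$
For $d=r/\theta_\lambda=(x-T_\lambda x)-(y-T_\lambda y)$, this reads
$$2\langle d,u\rangle\ge\frac{(2+t)(4-t)}8\|d\|^2=\Big(1+\frac{t(2-t)}8\Big)\|d\|^2 .$$
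Since $T_\lambda x-T_\lambda y=u-d$, expanding $\|u-d\|^2$ proves (a).

(b) The definitions give
$$\theta_\lambda(T_\lambda x-Tx)=G_\lambda x-G_0x+\frac{\gamma\lambda}4(x-Tx).$$
Now use $\|G_\lambda x-G_0x\|\le\gamma\lambda\|x\|$ and $\theta_\lambda\ge\frac12$. ∎

## 3 Main results

Assumptions (A1)–(A3) remain in force. For $\varepsilon>0$, let
$$B_\varepsilon=\{x\in C:\|x-x^*\|\le\varepsilon\}.$$

**Proposition 3.1** *For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $0<s\le\delta$ and $0\le\lambda\le\delta s$,*

(a) $\|Q_{s,\lambda}x-Q_{s,\lambda}y\|\le e^{-s\mu\eta/2}\|x-y\|$ *for all* $x,y\in C$;

(b) $Q_{s,\lambda}(B_\varepsilon)\subset B_\varepsilon$.

*Proof* By (2.2) and Lemma 2.1, (a) holds as soon as $\delta\mu\le\eta/k^2$ and $\gamma(L+\delta^2)\le2$. It remains to find a $\delta$ for (b), since any smaller one then works as well.

Suppose that there is none. Then there are $s_n\to0^+$, $0\le\lambda_n=o(s_n)$ and $u_n\in B_\varepsilon$ with
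$$\|Q_{s_n,\lambda_n}u_n-x^*\|>\varepsilon .$$
Passing to a subsequence, let $u_n\rightharpoonup w\in C$. Put $z_n=Tu_n$ and $c=\gamma L(2-\gamma L)/8>0$. Since $Tx^*=x^*$, Lemma 2.1(a) gives
$$\|z_n-x^*\|^2\le\varepsilon^2-c\|u_n-z_n\|^2.\tag{3.1}$$
In particular, $\{z_n\}$ and $\{Fz_n\}$ are bounded. By Lemma 2.1(b) and the Lipschitz continuity of $F$,
$$(I-s_n\mu F)T_{\lambda_n}u_n=z_n-s_n\mu Fz_n+o(s_n).$$
The projection $P_C$ is nonexpansive and fixes $x^*$, and $F$ is strongly monotone. Therefore
$$\begin{aligned}
\varepsilon^2&<\|z_n-x^*\|^2-2s_n\mu\langle Fz_n,z_n-x^*\rangle+o(s_n)\\
&\le(1-2s_n\mu\eta)\|z_n-x^*\|^2+2s_n\mu\langle Fx^*,x^*-z_n\rangle+o(s_n).
\end{aligned}$$
For large $n$ we have $1-2s_n\mu\eta\ge\frac12$. Inserting (3.1) and dividing by $2s_n\mu$, we obtain
$$\eta\varepsilon^2+\frac c{4\mu s_n}\|u_n-z_n\|^2\le\langle Fx^*,x^*-z_n\rangle+o(1).\tag{3.2}$$

The right side of (3.2) is bounded, so $u_n-z_n\to0$ and $z_n\rightharpoonup w$. As $T$ is nonexpansive, $\|u_n-Tw\|\le\|u_n-z_n\|+\|u_n-w\|$, whence
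$$\|w-Tw\|^2=\lim_{n\to\infty}\big(\|u_n-Tw\|^2-\|u_n-w\|^2\big)\le0 .$$
Thus $w\in S$. Letting $n\to\infty$ in (3.2) and using (1.2) now gives
$$\eta\varepsilon^2\le\langle Fx^*,x^*-w\rangle\le0,$$
a contradiction. ∎

We apply the proposition first to the implicit scheme.

**Theorem 3.2** *Assume* (A1)–(A3), *and let $0\le\lambda_s=o(s)$ as $s\to0^+$. For all sufficiently small $s>0$, the equation*
$$x_s=P_C(I-s\mu F)T_{\lambda_s}x_s$$
*has exactly one solution in $C$. As $s\to0^+$, it converges strongly to the minimizer $x^*$ of* (1.1) *that solves* (1.2).

*Proof* Fix $\varepsilon>0$. For all small $s$, Proposition 3.1 shows that $Q_{s,\lambda_s}$ is a contraction of $C$ that leaves the nonempty closed set $B_\varepsilon$ invariant. By Banach's principle, its unique fixed point lies in $B_\varepsilon$. ∎

The explicit scheme is handled by the same proposition.

**Theorem 3.3** *Assume* (A1)–(A3). *Let $s_n>0$ and $\lambda_n\ge0$ satisfy*
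$$s_n\to0,\qquad\sum_{n=0}^\infty s_n=\infty,\qquad\lambda_n=o(s_n).\tag{3.3}$$
*Then, for every $x_0\in C$, the sequence*
$$x_{n+1}=P_C(I-s_n\mu F)T_{\lambda_n}x_n\tag{3.4}$$
*converges strongly to the minimizer $x^*$ of* (1.1) *that solves* (1.2).

*Proof* Fix $\varepsilon>0$, and choose $N$ such that both conclusions of Proposition 3.1 hold for $Q_{s_n,\lambda_n}$ whenever $n\ge N$. Start a second orbit at time $N$:
$$y_N=x^*,\qquad y_{n+1}=Q_{s_n,\lambda_n}y_n .$$
By (b), $y_n\in B_\varepsilon$ for all $n\ge N$. Hence, by (a),
$$\|x_n-x^*\|\le\varepsilon+\|x_n-y_n\|\le\varepsilon+\exp\Big(-\frac{\mu\eta}2\sum_{j=N}^{n-1}s_j\Big)\|x_N-x^*\| .$$
The last term tends to zero, and $\varepsilon$ is arbitrary. ∎

Theorems 3.2 and 3.3 contain Theorems 1.1 and 1.2. In [3], however, $f$ and $F$ are introduced on $C$ only, and the next remark covers that reading.

**Remark 3.4** (a) *The operator $F$.* The schemes evaluate $F$ at $T_\lambda x$, which can lie outside $C$. For example, take $C=[0,\infty)\subset\mathbb R$, $f(x)=\frac12(x+1)^2$, $L=\gamma=1$ and $0\le\lambda<1$. Then
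$$T_\lambda x=-\frac{1-\lambda}{3+\lambda}\,x .$$
This is why (A2) is stated on $H$. The example also shows that the identity $P_CT_\lambda x=T_\lambda x$, used in [3] in the proofs of Proposition 3.1(b) and (3.14), can fail. Our proof does not use it.

No generality is lost in (A2). If $F$ is Lipschitzian and strongly monotone on $C$ only, put $\nu=\eta/k^2$ and
$$\tilde F=FP_C+\nu^{-1}(I-P_C).$$
By (2.2) on $C$, the mapping $I-\nu\tilde F=(I-\nu F)P_C$ is a contraction of $H$. So $\tilde F$ is a Lipschitzian, strongly monotone extension of $F$ to $H$. The change of constants is harmless because $\mu>0$ is arbitrary, and (1.2) is unchanged. Whenever the net or the sequence is defined for $F$, it is also the one generated by $\tilde F$, and the theorems apply.

(b) *The function $f$.* It is enough that $f$ be convex on $C$ and differentiable at the points of $C$, with $\nabla f$ being $L$-Lipschitzian on $C$. The global hypothesis was used only for the inequality $\langle g,u\rangle\ge\|g\|^2/t$ in Lemma 2.1(a). In that proof, let $K\subset C$ be the convex hull of $x,y,G_\lambda x,G_\lambda y$, and let $E$ be the span of $K-K$. On the relative interior of $K$, the restriction of $f_\lambda$ has gradient $P_E\nabla f_\lambda$. Applying (2.3) there and passing to $K$ by continuity gives
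$$\langle P_Eg,u\rangle\ge\|P_Eg\|^2/t .$$
Since $u,r\in E$, the proof goes through with $P_Eg$ in place of $g$.

## 4 Application

Let $A:H\to H_2$ be a nonzero bounded linear operator into a real Hilbert space, and let $D\subset H_2$ be nonempty, closed and convex. The split feasibility problem of Censor and Elfving [19] asks for a point $x$ such that
$$x\in C\quad\text{and}\quad Ax\in D.\tag{4.1}$$
Theorem 3.3 yields [3, Theorem 4.1] without condition (1.3).

**Theorem 4.1** *Suppose that* (4.1) *has a solution, and that* (A2), (A3) *and* (3.3) *hold with $L=\|A\|^2$. Define $T_\lambda$ as in Section 1 from*
$$G_\lambda=P_C\big(I-\gamma(A^*(I-P_D)A+\lambda I)\big).$$
*Then, for every $x_0\in C$, the sequence* (3.4) *converges strongly to the point that solves* (1.2) *with $S$ the solution set of* (4.1).

*Proof* The function $f(x)=\frac12\operatorname{dist}(Ax,D)^2$ is convex, with gradient $A^*(I-P_D)A$. This gradient is $\|A\|^2$-Lipschitzian because $I-P_D$ is nonexpansive. Since (4.1) is solvable, its solutions are exactly the minimizers of $f$ on $C$. Thus (A1) holds, and Theorem 3.3 applies. ∎
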